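\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ea}[4]{[\![#1,#2,#3;#4]\!]}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cd}{\mathcal{C}^{\perp_{\mathrm{s}}}}
\newcommand{\Hull}{\mathrm{Hull}(\mathcal{C})}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact range of validity of the entanglement-assisted quantum
Singleton bound for qubit stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Singleton bound of Brun, Devetak and Hsieh estimates the number of
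entangled pairs that an entanglement-assisted code needs, and it can fail
at large distance. Baek, Won and Kim proved it for linear stabilizer codes
whose Singleton defect is smaller than the number $k$ of logical qudits.
We show that for qubit stabilizer codes with $k\ge2$ it holds over an
exponentially larger range, and we find that range exactly. The least
defect at which it fails is $3\cdot2^{2k-1}-k-2$, and the least length is
$3(4^k-1)$. More generally, such a code needs length at least
$(\Delta+2)(4^k-1)$ to violate the bound by $\Delta\ge1$ pairs, and
teleportation codes built from repeated simplex codes attain this length
for every $\Delta$. Degenerate codes are included. For linear stabilizer
codes over larger fields, with $k\ge2$ and defect above an explicit
threshold, we prove the corresponding Plotkin-type inequality. It gives the
largest violation exactly along an arithmetic progression of defects.
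\end{abstract}

\section{Introduction}

An entanglement-assisted (EA) code sends $k$ logical qudits through $n$
noisy qudits at distance $d$, and consumes $c$ maximally entangled pairs
in doing so~\cite{BDH2006}. How small $c$ can be is a central question
about these codes~\cite{Luo2022}. The Brun--Devetak--Hsieh (BDH) bound
$2(d-1)\le n-k+c$~\cite{BDH2014} gives a simple answer, which is correct
when $d-1\le n/2$~\cite{LaiAshikhmin2018,GHW2022}. At larger distance
Grassl's teleportation codes violate it~\cite{Grassl2021}.

Baek, Won and Kim~\cite{BWK} studied the violation for $\F_q$-linear
stabilizer codes in terms of the Singleton defect $\sigma=n-k-d+1$. They
proved the BDH bound for $\sigma<k$. For $\sigma\ge k$ they bounded the
violation through the lengths of classical codes, and they showed that
their bound is attained when $k=1$, and when $k=\sigma\le q/2$ provided the
MDS conjecture holds. A proof of that conjecture has since been
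announced~\cite{MDS}. For qubits with $k\ge2$, however, their bound allows a
violation at every $\sigma\ge k$. They excluded one further case,
$k=\sigma=2$, by computer. Two of the questions they left open are whether
a violation can occur at $k=\sigma>q/2$, and whether their bound is
attained for $2\le k<\sigma$. The known Plotkin bounds for EA
codes~\cite{LBW,GuoLi} do not involve $c$ and do not decide these
questions.

For qubit stabilizer codes with $k\ge2$ we determine the least defect and
the least length at which each positive violation occurs. The range
$\sigma<k$ is replaced by $\sigma<3\cdot2^{2k-1}-k-2$, which is best
possible. For $q\ge3$ and $k\ge2$ our results are partial. We find the
largest violation for an infinite progression of defects, where it lies at
least $2k$ below the bound of~\cite{BWK}, and we enlarge the range of
validity when $k>q^2-q-1$.

The approach starts from the functionals that~\cite{BWK} attaches to the
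qudits. There they give a classical code of dimension $2k$ whose length is
the dimension of the hull. We show that, in the ranges above, the Plotkin
bound holds as if this code had $2k$ more coordinates. The gain comes from
the orthogonality of the hull to the logical operators and, for qubits,
from the nondegeneracy of the logical commutation relations.

Section~\ref{sec:prelim} recalls the codes, Sec.~\ref{sec:main} states the
results, and Sec.~\ref{sec:cost} turns them into bounds on entanglement.
Appendix~\ref{app:notation} introduces the tools and
Appendix~\ref{app:proofs} gives the proofs, none of which uses a computer.

\section{Entanglement-assisted stabilizer codes}\label{sec:prelim}

We follow the conventions of~\cite{Galindo2019,BWK}. The space $\F_q^{2n}$
carries the symplectic form
$\langle(a|b),(a'|b')\rangle=a\cdot b'-a'\cdot b$. The component of $(a|b)$
at qudit $t$ is $(a_t,b_t)$, and its weight is the number of nonzero
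components. An $\F_q$-linear subspace $\Cc$ has a symplectic dual $\Cd$ and
a hull $\Hull=\Cc\cap\Cd$. It defines an $\ea{n}{k}{d}{c}_q$ code when
\[
 \dim\Cd=n+k-c,\qquad \dim\Hull=n-k-c,
\]
and $d$ is the least weight in $\Cd\setminus\Hull$. The weights in $\Hull$
are unrestricted, so degenerate codes are allowed. Every qubit EA
stabilizer code has this form.

The \emph{violation} of the BDH bound is
\begin{equation}\label{eq:delta}
 \Delta=2(d-1)-(n-k+c)=(n+k-c)-2(n-d)-2,
\end{equation}
and the bound holds exactly when $\Delta\le0$. Note that $n-d=k+\sigma-1$.
We write $\theta_j=(q^j-1)/(q-1)$. The simplex code of dimension $2k$,
repeated $r$ times, is a classical $[r\theta_{2k},2k,rq^{2k-1}]_q$ code.
Grassl's scheme~\cite{Grassl2021} turns it into an
\begin{equation}\label{eq:tele}
 \ea{r\theta_{2k}}{k}{rq^{2k-1}}{k}_q\quad\text{code, with}\quad
 n-d=r\theta_{2k-1},\quad \Delta=r(q-2)\theta_{2k-1}+r-2 .
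\end{equation}
Appendix~\ref{app:tele} recalls the construction.

\section{Validity and violation of the BDH bound}\label{sec:main}

Theorem~5 of~\cite{BWK} states that $\Delta\le B_q(k,\sigma)-2\sigma$. Here
$B_q(k,\sigma)=2\sigma$ for $\sigma<k$, and otherwise $B_q(k,\sigma)$ is the
larger of $2+B_q(k,\sigma-1)$ and the greatest length of a linear $q$-ary
code of dimension $2k$ and Singleton defect at most $\sigma-k$.
Table~\ref{tab:summary} compares this bound with our results.

\begin{table}[htbp]
\centering
\caption{The largest violation for $k\ge2$. The last column is the value
of $B_q(k,\sigma)-2\sigma$ from~\cite{BWK}.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
$q$ & Defect & Largest $\Delta$ & Earlier bound\\
\midrule
$2$ & $k\le\sigma<3\cdot2^{2k-1}-k-2$ & $\le0$ & at least $1$\\
$2$ & $\sigma=r\theta_{2k-1}-k+1$, $r\ge3$ & $r-2$ & at least $2k$ more\\
$\ge3$ & $\sigma=r\theta_{2k-1}-k+1$, $r\ge2k$
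 & $r(q-2)\theta_{2k-1}+r-2$ & at least $2k$ more\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The case $q=2$}

\begin{theorem}[Sharp bound for qubits]\label{thm:qubit}
Every $\ea{n}{k}{d}{c}_2$ code with $k\ge2$ and $\Delta\ge1$ satisfies
\[
 n-d\ge(\Delta+2)(2^{2k-1}-1)
 \qquad\text{and}\qquad
 n\ge(\Delta+2)(4^k-1)+c-k\ge(\Delta+2)(4^k-1).
\]
For all $k\ge2$ and $\Delta\ge1$, the code~\eqref{eq:tele} with
$r=\Delta+2$ attains equality throughout.
\end{theorem}

The proof (Appendices~\ref{app:parity}--\ref{app:end}) has three steps. A
parity count shows that a shortened counterexample has $c<3k$. An induction
by further shortening then shows that every nonzero functional on the
logical classes occurs at some qubit. This turns the problem into one about
a small space of Boolean functions, for which we bound the average
dimension of the subspace supported in a hyperplane. When all words of the
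hull have even weight, this bound falls short, and the symplectic form
supplies the difference.

\begin{corollary}[Range of validity and largest violation]\label{cor:qubit}
Let $q=2$ and $k\ge2$.

(i) The BDH bound holds if $\sigma<3\cdot2^{2k-1}-k-2$, and also if
$n<3(4^k-1)$. Neither range can be extended.

(ii) For $\sigma_0\ge3\cdot2^{2k-1}-k-2$, the largest violation among codes
of defect at most $\sigma_0$ is
$\lfloor(\sigma_0+k-1)/(2^{2k-1}-1)\rfloor-2$.

(iii) For $n_0\ge3(4^k-1)$, the largest violation among codes of length at
most $n_0$ is $\lfloor n_0/(4^k-1)\rfloor-2$.
\end{corollary}

For $k=2,3,4$ the first violation thus occurs at defect $20$, $91$, $378$
and at length $45$, $189$, $765$. In particular no qubit stabilizer code
with $k=\sigma\ge2$ violates the bound. The hypothesis $k\ge2$ is needed,
since the code $\ea{6}{1}{5}{2}_2$ of~\cite{BWK} has $\Delta=1$.

\subsection{The case $q\ge3$}

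\begin{theorem}[Plotkin-type bound at large defect]\label{thm:qary}
Let $q\ge3$ and $k\ge2$. Every $\ea{n}{k}{d}{c}_q$ code with
$n-d\ge2k\,\theta_{2k-1}$ satisfies
\[
 n+k-c\le(n-d)\,\frac{q^{2k}-1}{q^{2k-1}-1}.
\]
Hence for $\sigma=r\theta_{2k-1}-k+1$ with an integer $r\ge2k$, the largest
violation is $r(q-2)\theta_{2k-1}+r-2$, attained by the
code~\eqref{eq:tele}.
\end{theorem}

The proof is in Appendix~\ref{app:qary}. At these defects the repeated
simplex code shows that $B_q(k,\sigma)\ge r\theta_{2k}$, whereas the hull
has dimension at most $r\theta_{2k}-2k$. The same holds for $q=2$ and
$r\ge3$ by Theorem~\ref{thm:qubit}. So for every $q$ and every $k\ge2$ there
are infinitely many $\sigma$ at which $B_q(k,\sigma)$ is not attained.

At small defect a much simpler count already extends the range $\sigma<k$
once $k>q^2-q-1$.

\begin{proposition}[Validity beyond $\sigma<k$]\label{prop:linear}
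Every $\ea{n}{k}{d}{c}_q$ code with $k\ge2$ and
$\sigma<k-2+2k/(q^2-q-1)$ satisfies the BDH bound.
\end{proposition}

For $q\ge3$ no range longer than a constant multiple of $k$ is possible.
The Gilbert--Varshamov bound gives $[n,2k,d]_q$ codes with $d>n/2+1$ and
$n=O(k)$, and their teleportation codes have $\Delta>0$. An exponential
range of validity is therefore peculiar to qubits.

\section{Implications for entanglement cost}\label{sec:cost}

By Theorem~\ref{thm:qubit} and Eq.~\eqref{eq:delta}, every qubit EA
stabilizer code with $k\ge2$ has
\[
 c\ge\min\Bigl\{\,2(d-1)-(n-k),\ \
 n+k-(n-d)\frac{4^k-1}{2^{2k-1}-1}\Bigr\}.
\]
Below length $3(4^k-1)$ the first term alone is a lower bound. With three
or more logical qubits, for instance, the BDH bound can be used without
further hypotheses for all stabilizer codes of length up to $188$.

The results also compare general stabilizer codes with teleportation. In
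the case $k=\sigma\le q/2$, the codes of~\cite{BWK} with the largest
violation use pairs beyond the $k$ that teleportation needs. For qubits
with $k\ge2$ the opposite happens. A shortest code with a given positive
violation must have $c=k$, and each additional pair raises the lower bound
on its length by one.

\section{Concluding remarks}

For qubit stabilizer codes with $k\ge2$, the least length and the least
defect of each positive violation are now known. We have not determined the
largest violation at a prescribed exact defect between two consecutive
values $r\theta_{2k-1}-k+1$. For $q\ge3$ we do not know the least defect at
which the bound fails for general $k$, nor whether teleportation codes give
the largest violation at every sufficiently large defect. The proofs use
linearity throughout and say nothing about nonadditive codes.

\appendix
\numberwithin{equation}{section}

\section{Notation and preliminaries}\label{app:notation}

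Put $K=2k$, $h=\dim\Hull$ and $z=n-d$, so that $\Delta=h+K-2z-2$. We use
three earlier results.
\begin{itemize}
\item[(F1)] Every EA code has $k\le c+\max\{0,n-2d+2\}$~\cite[Cor.~9]{GHW2022}.
So $\Delta>0$ implies $c\ge k$.
\item[(F2)] An $\ea{n}{k}{d}{c}_q$ code with $\sigma<k$ has
$\Delta\le0$~\cite[Thm.~1]{BWK}.
\item[(F3)] If the components of $\Hull$ at some qudit span $\F_q^2$, there
is an $\ea{n-1}{k}{d'}{c+1}_q$ code with
$d'\ge d$~\cite[Lemma~7]{BWK}, \cite{Luo2022}. This step lowers $h$ by two
and $z$ by at least one.
\end{itemize}

Call a code \emph{reduced} if (F3) applies at no qudit. After a symplectic
change of basis at each qudit, the hull of a reduced code is
$\{(0|\gamma)\mid\gamma\in G\}$ for a classical code $G$. Write the vectors
$v$ of a complement $W$ of $\Hull$ in $\Cd$ as $(f(v)|\mu(v))$.
Orthogonality to the hull means $f(W)\le G^\perp$. The coordinates $f_t$ and
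$\mu_t$ are the functionals of~\cite{BWK}. We need this description also in
odd dimension and with a degenerate form.

A \emph{system} of dimension $j$ consists of a $j$-dimensional space $W$, a
code $G\le\F_q^n$ of dimension $h$, and linear maps $f\colon W\to E=G^\perp$
and $\mu\colon W\to\F_q^n$. We set $D=\dim E=n-h$ and
\begin{gather*}
 Z(v)=\{t\mid f_t(v)=0\},\qquad S(v)=\{t\mid f_t(v)\ne0\},\\
 z(v)=\max_{\gamma\in G}\,\#\{t\in Z(v)\mid\mu_t(v)=\gamma_t\},\qquad
 z=\max_{v\ne0}z(v),\\
 \omega(v,v')=f(v)\cdot\mu(v')-f(v')\cdot\mu(v).
\end{gather*}
A reduced code gives a system with $j=K$, $D=k+c$, $z=n-d$ and $\omega$
nondegenerate. Sums $\sum_v$ run over representatives of the $\theta_j$
one-dimensional subspaces of $W$.

Adding a linear map $W\to G$ to $\mu$ changes neither $z(v)$ nor $\omega$.
We may thus fix an information set $I$ of $G$ and assume $\mu_t=0$ for
$t\in I$. Then $\ell(v)=\#\{t\mid f_t(v)=\mu_t(v)=0\}$ satisfies
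\begin{equation}\label{eq:lin}
 \ell(v)\le z(v),\qquad \sum_v\ell(v)\ge\theta_{j-1}h+\theta_{j-2}D .
\end{equation}
To improve on this count, define
\[
 M(v)=\{w\in E\mid\supp w\subseteq Z(v)\},\qquad \nu(v)=\dim M(v),\qquad
 \delta(v)=|Z(v)|-z(v).
\]

\begin{lemma}[Cost of clearing a zero set]\label{lem:cost}
(i) We have $\delta(v)\le\nu(v)$. The inequality is strict if
$\mu(v)\cdot w=0$ for some nonzero $w\in M(v)$ of minimal support.

(ii) Let $A$ be a set of coordinates and $E_0$ the subcode of $E$ vanishing
on $A$. Let $T$ be an information set of $E_0$, with dual basis
$(w_t)_{t\in T}$. Let $N(v)$ be the subcode of $E|_A$ vanishing on
$A\cap S(v)$. Then
\begin{align}
 \nu(v)&\le\dim(M(v)\cap E_0)+\dim N(v)\le|T\cap Z(v)|+\dim N(v),
 \label{eq:split}\\
 \delta(v)&\le\#\{t\in T\cap Z(v)\mid\mu(v)\cdot w_t\ne0\}+\dim N(v).
 \label{eq:split2}
\end{align}
Inequality~\eqref{eq:split} holds with any linear code in place of $E$.
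\end{lemma}

\begin{proof}
The restrictions of $G$ and $M(v)$ to $Z(v)$ are dual codes. So $\delta(v)$
is the least weight of a vector $y$ supported in $Z(v)$ with
$y\cdot w=\mu(v)\cdot w$ for all $w\in M(v)$. Such a $y$ exists on any
information set of $M(v)$. If $w$ has minimal support, some information set
meets $\supp w$ in just one coordinate, and $\mu(v)\cdot w=0$ forces $y$ to
vanish there. This proves (i).

Restriction to $A$ maps $M(v)$ into $N(v)$ with kernel $M(v)\cap E_0$, and
this kernel lies in the span of the $w_t$ with $t\in T\cap Z(v)$. This
gives~\eqref{eq:split}. Let $y_0$ have entries $\mu(v)\cdot w_t$ for
$t\in T\cap Z(v)$ and zeros elsewhere. The functional
$w\mapsto(\mu(v)-y_0)\cdot w$ on $M(v)$ vanishes on the kernel. It is
therefore represented by a vector on $A\cap Z(v)$ of weight at most
$\dim N(v)$, which gives~\eqref{eq:split2}.
\end{proof}

\section{Proofs}\label{app:proofs}

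\subsection{Codes attaining the bounds}\label{app:tele}

Let $W$ be a classical $[n,2k,d]_q$ code with $d>n/2$. Take $f$ to be the
inclusion and $G=W^\perp$. Every bilinear form on $W$ can be written as
$f(v)\cdot\mu(v')$, so we can choose $\mu$ with $\omega$ nondegenerate. The
vectors $(f(v)|\mu(v)+\gamma)$ then form the dual $\Cd$ of a code with hull
$(0|G)$ and $c=k$. No two nonzero words of $E=W$ have disjoint supports, so
$M(v)=0$ and $z(v)=|Z(v)|$ for $v\ne0$. The distance is therefore $d$. This
is the teleportation code of~\cite{Grassl2021}, and it
gives~\eqref{eq:tele}.

\subsection{The case $q=2$: parity}\label{app:parity}

For a binary system of dimension $j$ put $s=h+j-2z$. For a code this is
$\Delta+2$. Suppose that the first inequality of Theorem~\ref{thm:qubit}
fails, so that $s\ge3$ and $z<s\theta_{K-1}$. A step (F3) preserves both
conditions, so we may take the code to be reduced. Using (F1) we obtain a
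system of even dimension $K\ge4$ with
\begin{equation}\label{eq:counter}
 \omega\text{ nondegenerate},\qquad s\ge3,\qquad D\ge K,\qquad
 \theta_Kz<\theta_{K-1}(h+K).
\end{equation}
We derive a contradiction in Appendix~\ref{app:end}.

Modulo two, $\ell(v)=\sum_t(1+f_t(v))(1+\mu_t(v))$ is a polynomial of degree
at most two with polar form $\omega$. The use of weight parity and of the
even subcode in the next lemma goes back to~\cite{CRSS} and to the shadow
of a quantum code~\cite{Rains}. Let $\one$ be the all-ones word and put
$\kappa=2^{K-1}-2^{k-1}-1$. A quadratic polynomial on $\F_2^K$ with
nondegenerate polar form takes each value at least $\kappa+1$
times~\cite[Ch.~15]{MS}.

\begin{lemma}[Parity]\label{lem:parity}
Assume~\eqref{eq:counter}. If $\one\in E$, then
$\theta_Kz\ge\kappa+\sum_vz(v)$. Whether or not $\one\in E$, we have
$D\le2K-1$.
\end{lemma}

\begin{proof}
Adding $\gamma\in G$ to $\mu(v)$ changes the number of zero components by
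$(\one+f(v))\cdot\gamma=\one\cdot\gamma$ modulo two. If $\one\in E$, then
$z(v)\equiv\ell(v)$. So at least $\kappa$ nonzero vectors have
$z(v)\not\equiv z$, and hence $z(v)\le z-1$.

If $\one\notin E$, let $I_0$ be an information set of the even subcode of
$G$. For this paragraph normalize $\mu$ to vanish on $I_0$, and choose an
odd word $\gamma\in G$ vanishing on $I_0$. The numbers of zero components of
$(f(v)|\mu(v))$ and $(f(v)|\mu(v)+\gamma)$ differ in parity, so $z(v)$
exceeds their mean by at least $1/2$. Sum this mean over $v$. Each of the
$h-1$ coordinates of $I_0$ contributes at least $\theta_{K-1}$, and each of
the other $D+1$ contributes at least $\theta_{K-2}$. A coordinate with
$\gamma_t=1$ contributes at least $\theta_{K-1}/2=\theta_{K-2}+1/2$. Hence
\[
 \sum_vz(v)\ge\theta_{K-1}(h-1)+\theta_{K-2}(D+1)+\frac{1+\theta_K}2
 =\theta_{K-1}h+\theta_{K-2}D+2^{K-2}.
\]

Both $\kappa$ and $2^{K-2}$ are at least $K$. Using~\eqref{eq:lin} in the
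first case, we get $\theta_Kz\ge\theta_{K-1}h+\theta_{K-2}D+K$ in both. Now
\eqref{eq:counter} gives
$\theta_{K-2}D+K<\theta_{K-1}K=2K\theta_{K-2}+K$.
\end{proof}

\subsection{The case $q=2$: every functional occurs}\label{app:points}

A \emph{point} is a nonzero element of $W^*$. It is \emph{present} if it
equals $f_t$ for some $t\in\supp G$, and \emph{missing} otherwise. For a
point $P$ let $W_P=\{v\mid P(v)=1\}$. If $P$ is not in the span of $i$ given
functionals, they all vanish on a fraction at least $2^{-i}$ of $W_P$.

\begin{lemma}[Missing points]\label{lem:lines}
Let $P$ be a missing point of a binary system of dimension $j$ with
$s\ge3$. The number $\lambda(P)$ of $t\notin I$ with
$P\in\langle f_t,\mu_t\rangle$ is at least $D-2j+6$. If equality holds,
$\omega$ vanishes on $\ker P$.
\end{lemma}

\begin{proof}
The mean of $\ell$ on $W_P$ is at least $h/2+(D-\lambda(P))/4$, and it is at
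most $z\le(h+j-3)/2$. This gives the bound. In case of equality $\ell$ is
constant on $W_P$, so its polar form vanishes on $\ker P$.
\end{proof}

\begin{lemma}[Missing points in a hyperplane]\label{lem:hyper}
Consider a binary system of dimension $j\ge3$ with $s\ge3$ and
$(D-j)(j-2)<2^{j-1}-j$. If all missing points lie in one hyperplane of
$W^*$, then no point is missing.
\end{lemma}

\begin{proof}
Let $u\ne0$ be annihilated by every missing point, and suppose $P$ is
missing. For each point $Q$ with $Q(u)=1$ choose $t\in\supp G$ with $f_t=Q$.
These coordinates form an affine space $A$ of dimension $m=j-1$, and
$f(W)|_A$ is the space of affine functions on it. Write
$\dim E|_A=j+g$, so $g\le D-j$, and use the notation of
Lemma~\ref{lem:cost}. For $v\in W_P$ the code $N(v)$ lives on the affine
hyperplane $A\cap Z(v)$ and contains its indicator function. Let $1+\alpha$
be the mean of $\dim N(v)$ on $W_P$.

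Choose $(v_1,\dots,v_m)$ uniformly among the tuples in $W_P$ that are
independent modulo $u$. They are affine coordinates on $A$. The cells
$Y_i=\{v_1=\dots=v_{i-1}=1,\ v_i=0\}$ cover all of $A$ except one point. The
words of $N(v_i)$ vanish at that point and on $Y_{i+1},\dots,Y_m$. Together
with the constant function they show that
\begin{equation}\label{eq:tri}
 j+g\ge1+\sum_{i=1}^m\dim N(v_i)|_{Y_i}.
\end{equation}

Condition on $v_i=v$. Restriction to $A\cap Z(v)$ is a bijection from $W_P$
onto the affine functions on this hyperplane. Hence $v$ is uniform in $W_P$,
and $Y_i$ is a uniformly random affine subspace of $A\cap Z(v)$ of size
$2^{m-i}$. Pick $p\in Y_i$ uniformly. Given $p$, any other point of
$A\cap Z(v)$ lies in $Y_i$ with probability $(2^{m-i}-1)/(2^{m-1}-1)$.
Extending $p$ to an information set of $N(v)$, we see that the $i$th term
of~\eqref{eq:tri} has mean at least $1+\alpha(2^{m-i}-1)/(2^{m-1}-1)$.
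Summing over $i$ gives $g\ge\alpha(2^{j-1}-j)/(2^{j-2}-1)$, so
\[
 2\alpha-g\le\frac{g(j-2)}{2^{j-1}-j}<1 .
\]

A coordinate outside $\supp G$ carries a word of weight one of $E_0$ and so
belongs to $T$. Thus the $h+j+g$ coordinates outside $T$ all have
$f_t\ne P$. By Lemma~\ref{lem:cost}, $z\ge|Z(v)\setminus T|-\dim N(v)$.
Averaging over $W_P$ gives $z\ge(h+j+g)/2-1-\alpha$, and therefore
$s\le2+2\alpha-g<3$, a contradiction.
\end{proof}

\begin{proposition}[Every functional occurs]\label{prop:full}
Under~\eqref{eq:counter}, every point equals some $f_t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:parity}, $K\le D\le2K-1$.

\emph{(i) The case $K\ge6$.} Put $j_0=5$ if $D=6$, and
$j_0=\min\{K,\lfloor(D+3)/2\rfloor\}$ otherwise. Then $j_0\ge5$ and $j_0>k$.
For $j_0\le j\le K$ we have $D\le2j-2$, or else $j=K$ and $D\le2j-1$. Since
$(j-2)^2<2^{j-1}-j$ for $j\ge5$ and $(j-1)(j-2)<2^{j-1}-j$ for $j\ge6$, the
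numerical condition of Lemma~\ref{lem:hyper} holds for all these $j$.

We prove by induction on $j$, from $j_0$ to $K$, that a system of dimension
$j$ with this value of $D$, with $s\ge3$ and with
$\operatorname{rank}\omega\ge2j-K$ has no missing point. By
Lemma~\ref{lem:hyper} it suffices to show that the missing points do not
span $W^*$.

Let $j=j_0$, and suppose that $P_1,\dots,P_j$ are independent and missing.
Here $\omega\ne0$. If $\omega$ vanishes on $\ker P$, then it has rank two
and $P$ annihilates its radical, so this happens for at most two of the
$P_i$. Each span $\langle f_t,\mu_t\rangle$ also contains at most two of the
$P_i$. Lemma~\ref{lem:lines} gives $j(D-2j+7)-2\le2D$, that is,
$(j-2)D\le(j-2)(2j-3)-4$. This is false for $D\ge2j-3$ and for
$(D,j)=(6,5)$, which covers our choice of $j_0$.

Let $j>j_0$, and let $R=f_t$ be a present point, with $t\in\supp G$. We may
assume $\mu_t=0$. Replace $W$ by $\ker R$ and $G$ by its subcode vanishing
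at $t$, and delete $t$. Then $j$ and $h$ drop by one, $z$ drops by at least
one, and the rank of $\omega$ drops by at most two, while $D$ is unchanged.
By induction the new system has no missing point. So for every missing $P$
of the old system, $P+R$ is present. As $R$ was any present point, the
missing points together with $0$ form a subspace.

This subspace is proper. Otherwise $f_t=0$ for all $t\in I$. Some $v\ne0$
annihilates $f_t$ and $\mu_t$ at $\lfloor(j-1)/2\rfloor$ further
coordinates, so $z\ge h+(j-2)/2$ and $s\le2$.

\emph{(ii) The case $K=4$.} Let $X$ be the set of points different from
every $f_t$. As $\omega$ vanishes on no hyperplane, $\lambda(P)\ge D-1$ for
$P\in X$. Each span $\langle f_t,\mu_t\rangle$ contains at most two points
of $X$, so $|X|(D-1)\le2D$ and $|X|\le2$. For $v\ne0$, at least six of the
eight points $Q$ with $Q(v)=1$ therefore occur, and they span $W^*$. Hence
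$f$ is injective, $f(W)\cap M(v)=0$ and $\nu(v)\le D-4$.

Suppose $P\in X$. Averaging $z\ge|Z(v)|-\nu(v)$ over $W_P$ gives
$z\ge n/2-(D-4)$, that is, $D\ge s+4$. As $D\le7$, equality holds at every
step. So $D=7$, no $f_t$ is zero, and $\nu(v)=3$ on $W_P$. Choose $v\in W_P$
annihilated by the other point of $X$, if there is one. For each of the
seven other $v'\in W_P$, three independent points occur in
$S(v)\cap S(v')$. Thus $\dim(M(v)+M(v'))\le4$ and
$\dim(M(v)\cap M(v'))\ge2$, and these intersections have total dimension at
least $14$. But each of the three coordinates of an information set of
$M(v)$ lies in $Z(v')$ for only three of the $v'$. The total is therefore at
most $9$, and $X$ must be empty.
\end{proof}

\subsection{The case $q=2$: functions supported in hyperplanes}\label{app:core}

Let $\Omega$ be the set of points. Regard each $v\in W$ as a function on
$\Omega$, and let $\Aff$ be the span of these functions and $\one$.

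\begin{lemma}[Average dimension]\label{lem:core}
Let $\dim W=K=2k\ge4$, and let $U\ge\Aff$ be a space of functions
$\Omega\to\F_2$ of dimension $K+1+e$, with $e\le K-1$. Let $U(v)$ be the
subspace vanishing on $\{Q\mid Q(v)=1\}$. Then
\[
 \sum_v(\dim U(v)-1)\le\theta_{K-1}e .
\]
\end{lemma}

\begin{proof}
As $U(v)\cap\Aff=\langle\one+v\rangle$, each term is the dimension of
$(U(v)+\Aff)/\Aff$. Take a counterexample with $e$ least, so $e\ge1$. No
subspace $U'$ with $\Aff\le U'\ne U$ can satisfy
\begin{equation}\label{eq:quot}
 \sum_v\dim\bigl((U(v)+U')/U'\bigr)\le\theta_{K-1}\dim(U/U'),
\end{equation}
since adding the bound for $U'$ would give the bound for $U$.

Some $u\ne0$ has $\dim U(u)-1>\theta_{K-1}e/\theta_K$. The space
$U_1=U(u)+\Aff$ consists of the functions in $U$ that are affine on
$A=\{Q\mid Q(u)=1\}$. Its codimension $g$ satisfies
$g<2^{K-1}e/\theta_K<k$.

\emph{(i) The case $g\ge1$.} For a nonzero class $x\in U/U_1$, let $B(x)$ be
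the set of $v\ne0$ for which $x$ has a representative in $U(v)$. Note that
$u\notin B(x)$. If every $B(x)$ has rank at most $g+1$ modulo $u$, the left
side of~\eqref{eq:quot} for $U'=U_1$ is at most
\[
 \sum_x|B(x)|\le(2^g-1)(2^{g+2}-2).
\]
This is $6$ for $g=1$, and at most $2^K-3\cdot2^k+2$ for $2\le g\le k-1$. In
both cases~\eqref{eq:quot} holds, which is impossible.

So some $B(x)$ contains $v_1,\dots,v_{g+2}$ that are independent modulo $u$.
Complete the functions $y_i=\one+v_i$ to affine coordinates on $A$, and
write a representative $w$ of $x$ on $A$ as a multilinear polynomial. It is
affine on each hyperplane $y_i=0$ with $i\le g+2$, so all its monomials of
degree at least two are divisible by $y_1\cdots y_{g+2}$. After subtracting
an affine function, $w|_A$ is nonzero and has weight at most $2^{K-3-g}$.

Choose $P\in A$ with $w(P)=1$, and put $U_2=U_1+\sum_{v\in W_P}U(v)$. At
most $g$ of these summands generate $U_2$ over $U_1$. All functions in $U_2$
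are therefore affine on an affine subspace of $A$ that contains $P$ and has
codimension at most $g$. Any of them that is nonzero at $P$ has weight at
least $2^{K-2-g}$ on $A$. Hence $w\notin U_2$. A hyperplane $U'$ of $U$
containing $U_2$ then satisfies~\eqref{eq:quot}, because only the
$\theta_{K-1}$ nonzero vectors with $P(v)=0$ contribute. This is again
impossible.

\emph{(ii) The case $g=0$.} For $v\ne0,u$, a function in $U(v)$ restricts to
$0$ or $\one+v$ on $A$. So $\dim U(v)-1=\dim(U(v)\cap U(u))$. Regard
$N=U(u)$ as a code of dimension $e+1$ on the nonzero elements of the
annihilator of $u$, a space of dimension $m=K-1$. It contains the all-ones
word. For $\bar v\in W/\langle u\rangle$ let $Z(\bar v)$ be its zero set
there and $N(\bar v)$ the subcode supported in $Z(\bar v)$. The sum in the
lemma equals $e+2\sum_{\bar v\ne0}\dim N(\bar v)$. It thus suffices to show
that $\sum_{\bar v\ne0}\dim N(\bar v)\le\theta_{m-1}e$.

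Let $T$ be an information set of $N$ with dual basis $(w_t)$, so that
$\sum_tw_t$ is the all-ones word. We have
$\dim N(\bar v)\le|T\cap Z(\bar v)|$, and the right side sums to
$\theta_{m-1}(e+1)$. The inequality is strict whenever $t\in Z(\bar v)$ and
$\supp w_t\not\subseteq Z(\bar v)$ for some $t\in T$. We need
$\theta_{m-1}$ strict cases.

Let $\rho$ be the largest rank of a set $\supp w_t$, attained at $t_1$. This
gives $2^{m-1}-2^{m-\rho}$ strict cases with $t_1(\bar v)=0$, which suffices
if $\rho=m$. If $\rho<m$, then $\supp w_{t_1}$ omits at least $2^{m-1}>e$
points. So some $w_{t_2}$ with $t_2\ne t_1$ has a point $p\notin T$ in its
support. At least $2^{m-3}$ vectors satisfy $t_1(\bar v)=p(\bar v)=1$ and
$t_2(\bar v)=0$, and they are further strict cases. The total
$2^{m-1}-2^{m-\rho}+2^{m-3}$ suffices if $\rho\ge3$. Otherwise $\rho=2$ and
every $w_t$ has weight at most three. Then $2^m-1\le3(m+1)$, so $m=3$ as $m$
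is odd, and the total is $3=\theta_2$.
\end{proof}

\subsection{The case $q=2$: end of the proof}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
Assume~\eqref{eq:counter}. By Proposition~\ref{prop:full} there is a set $A$
with one coordinate for each point, and we identify $f(W)+\langle\one\rangle$
with $\Aff$. Let $\hat E=E+\langle\one\rangle$ have dimension $K+1+e$, and
let $\hat\nu(v)$ be the dimension of its subcode supported in $Z(v)$. By
Lemma~\ref{lem:parity}, $e\le K-1$, and $e\le K-2$ if $\one\in E$.

Apply~\eqref{eq:split} to $\hat E$ and Lemma~\ref{lem:core} to
$U=\hat E|_A$, which has dimension $K+1+e-|T|$. Every coordinate lies in
$Z(v)$ for at least $\theta_{K-1}$ nonzero $v$, so
\begin{equation}\label{eq:main}
 \sum_v\bigl(|Z(v)|+1-\hat\nu(v)\bigr)\ge\theta_{K-1}(n-e).
\end{equation}
If $\one\notin E$, then $n-e=h+K$. The word $\one+f(v)$ is supported in
$Z(v)$ and lies outside $E$, so $\nu(v)\le\hat\nu(v)-1$. Hence
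$\sum_vz(v)\ge\theta_{K-1}(h+K)$, contrary to~\eqref{eq:counter}.

Let $\one\in E$. Now $n-e=h+K+1$ and $\hat\nu=\nu$, so~\eqref{eq:main} reads
\begin{equation}\label{eq:even}
 \sum_v\bigl(|Z(v)|-\nu(v)\bigr)\ge\theta_{K-1}(h+K)-2^{K-1}.
\end{equation}
We show that $\sum_vz(v)$ exceeds the right side by at least
$2^{k-1}+1=2^{K-1}-\kappa$. Lemma~\ref{lem:parity} then
contradicts~\eqref{eq:counter}. Define the rank of a word $w$ to be the rank
of $\{f_t\mid t\in\supp w\}$.

\emph{(i) The case $e=0$.} Here $M(v)=\langle\one+f(v)\rangle$. The quadratic
form $\mu(v)\cdot(\one+f(v))$ has polar form $\omega$, so it has at least
$\kappa\ge2^{k-1}+1$ nonzero zeros. Each of them has $\delta(v)<\nu(v)$ by
Lemma~\ref{lem:cost}.

\emph{(ii) Some nonzero $w\in E$ has rank less than $k$.} Take $w$ of minimal
support. The vectors $v$ with $w\in M(v)$ and $\mu(v)\cdot w=0$ form a
subspace of dimension at least $k$. Its $2^k-1\ge2^{k-1}+1$ or more nonzero
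vectors have $\delta(v)<\nu(v)$.

\emph{(iii) The case $e\ge1$, with every nonzero word of rank at least $k$.}
Let $x\in E/\Aff$ be nonzero, with representatives $w_i\in M(v_i)$ for
independent $v_1,\dots,v_b$. The affine function $w_i+w_l$ vanishes where
$v_i=v_l=1$, so it lies in $\langle\one+v_i,\one+v_l\rangle$. If $b\ge2$, we
can thus arrange that $w_1=w_2$. For $i\ge3$ it follows that
\[
 w_1+w_i\in\langle\one+v_1,\one+v_i\rangle\cap
 \langle\one+v_2,\one+v_i\rangle=\langle\one+v_i\rangle .
\]
So $w_1$ lies in every $M(v_i)$ and has rank at most $K-b$. Hence $b\le k$,
and $x$ has a representative in $M(v)$ for at most $2^k-1$ nonzero $v$.

The image of $M(v)$ in $E/\Aff$ has dimension $\nu(v)-1$. Intersecting it
with a fixed subspace of dimension $i=\min(e,k)$ gives
\[
 \sum_v(\nu(v)-1)\le\theta_K(e-i)+(2^i-1)(2^k-1).
\]
For $e<k$ the right side is at most $\theta_{K-1}-(3\cdot2^{k-1}-2)$. For
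$k\le e\le2k-2$ we have $e-k+1\le e/2$, and the right side equals
\[
 \theta_K(e-k+1)-2^{k+1}+2\le\theta_{K-1}e-(2^{k+1}-k-1).
\]
In both cases it is at most $\theta_{K-1}e-(2^{k-1}+1)$. As
$\sum_v|Z(v)|\ge\theta_{K-1}n$, this improves~\eqref{eq:even} by
$2^{k-1}+1$.

We have proved that $z\ge(\Delta+2)(2^{K-1}-1)$. By Eq.~\eqref{eq:delta},
$n+k-c=2z+\Delta+2\ge(\Delta+2)(4^k-1)$, and $c\ge k$ by (F1). The
codes~\eqref{eq:tele} give equality.
\end{proof}

Corollary~\ref{cor:qubit} follows on substituting $n-d=k+\sigma-1$.

\subsection{The case $q\ge3$}\label{app:qary}

\begin{lemma}[Average dimension in an affine space]\label{lem:affq}
Let $q\ge3$, and let $U$ be a space of functions $\F_q^m\to\F_q$ of dimension
$m+1+g$ that contains the affine functions. For an affine hyperplane $Y$ let
$U(Y)$ be the subspace supported in $Y$. The mean $\alpha$ of $\dim U(Y)$
satisfies $\alpha(q^m-m-1)\le gq^{m-1}$.
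\end{lemma}

\begin{proof}
Let $R$ be an affine basis. A point outside $R$ has at least two nonzero
barycentric coordinates $a_i$. As $q\ge3$, there are nonzero scalars $b_i$
with $\sum_ia_ib_i=0$, so the point lies on a hyperplane disjoint from $R$.
List these hyperplanes as $Y_1,Y_2,\dots$ and put
$Y_i'=Y_i\setminus\bigcup_{l<i}Y_l$. The functions in $U(Y_i)$ vanish on $R$
and on $Y_l'$ for $l>i$, and $U$ has full rank on $R$. Hence
$g\ge\sum_i\dim U(Y_i)|_{Y_i'}$.

Move the whole configuration by a uniformly random affine automorphism.
Given the image of $Y_i$, each of its points lies in the image of $Y_i'$
with probability $|Y_i'|/q^{m-1}$. Counting the points of an information set
shows that the $i$th term has mean at least $\alpha|Y_i'|/q^{m-1}$. Finally
$\sum_i|Y_i'|=q^m-m-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qary}]
Put $s=h+K-qz$. A counterexample has $K\theta_{K-1}\le z<s\theta_{K-1}$. The
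conditions $s>K$ and $z<s\theta_{K-1}$ survive (F3), so we may assume them
for a reduced code. The second is equivalent to
$\theta_Kz<\theta_{K-1}(h+K)$.

Every nonzero $P\in W^*$ is proportional to some nonzero $f_t$. Otherwise
averaging $\ell$ over $\{v\mid P(v)=1\}$ gives $z\ge h/q$, that is, $s\le K$.
In particular $f$ is injective. Put $e=D-K$. Since
$\sum_v|Z(v)|\ge\theta_{K-1}(h+K+e)$, we have
\begin{equation}\label{eq:many}
 \sum_v\nu(v)\ge\sum_v\delta(v)>\theta_{K-1}e .
\end{equation}

Choose $u\ne0$ with $\nu(u)$ largest and, subject to this, with $\delta(u)$
largest. Let $A$ contain one coordinate for each projective point of $W^*$
not annihilating $u$. After rescaling coordinates, $A$ is an affine space of
dimension $K-1$ and $f(W)|_A$ consists of the affine functions. In the
notation of Lemma~\ref{lem:cost} put $e_0=\dim E_0$ and $g=e-e_0$. As
$M(u)\le E_0$, Eq.~\eqref{eq:many} gives $\theta_Ke_0>\theta_{K-1}e$, that
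is,
\begin{equation}\label{eq:ge}
 \theta_{K-1}g<q^{K-1}e_0 .
\end{equation}
We have $N(u)=0$, and the other $q\theta_{K-1}$ representatives $v$
correspond to the affine hyperplanes of $A$. Lemma~\ref{lem:affq} gives
\begin{equation}\label{eq:Nsum}
 \sum_v\dim N(v)\le\theta_{K-1}g\Bigl(1+\frac K{q^{K-1}-K}\Bigr).
\end{equation}
For each $t\in T$, at least $\theta_{K-2}$ representatives satisfy
$f_t(v)=\mu(v)\cdot w_t=0$. Hence~\eqref{eq:split2} yields
\[
 \sum_vz(v)\ge\theta_{K-1}(h+K+g)+\theta_{K-2}e_0-\sum_v\dim N(v).
\]
The left side is at most $\theta_{K-1}(h+K)-1$, so
\begin{equation}\label{eq:last}
 \theta_{K-2}e_0+1\le\frac{K\theta_{K-1}g}{q^{K-1}-K}.
\end{equation}
With~\eqref{eq:ge} this forces $\theta_{K-2}<Kq^{K-1}/(q^{K-1}-K)$. For
$K\ge6$ the right side is less than $2K<\theta_{K-2}$. For $K=4$ and $q\ge4$
it is at most $64/15<q+1$. Only $(q,K)=(3,4)$ remains.

In that case~\eqref{eq:lin} gives $4D<52$, so $e\le8$.
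Equations~\eqref{eq:ge} and~\eqref{eq:last} read $13g<27e_0$ and
$23(4e_0+1)\le52g$, and together these leave only $(e_0,g)=(2,4)$. Thus
$\nu(v)\le2$ at all $40$ points of the projective space of $W$, while
$\sum_v\delta(v)\ge79$. So $\delta(v)=2$ with at most one exception. In
particular $\delta(u)=\nu(u)=2$ and $E_0=M(u)$.

By~\eqref{eq:split} and~\eqref{eq:Nsum},
$\sum_{v\ne u}\dim(M(v)\cap M(u))\ge77-61=16$. Each projective line through
$u$ contributes at most $6$, so at least three such lines contain a point
$v\ne u$ with $M(v)\cap M(u)\ne0$. A nonzero word $w$ of minimal support in
this intersection lies in $M(v')$ for every $v'$ on the line, and one of
these has $\mu(v')\cdot w=0$. Then $\delta(v')\le1$ and $v'\ne u$. This gives
three exceptions, a contradiction.

The last statement of the theorem follows from Eqs.~\eqref{eq:delta}
and~\eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
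Suppose $\Delta>0$. As (F3) lowers $\sigma$ and does not lower $\Delta$, we
may take the code to be reduced. Then $h\ge2\sigma+1\ge K+1$ by (F2), and
$D\ge K$ by (F1). Choose $K-3$ coordinates of $I$ and a three-dimensional
subspace of $W$ on which their $f_t$ vanish. Summing $\ell$ over this
subspace gives
\[
 \theta_3(z-K+3)\ge\theta_2(h-K+3)+D .
\]
Here $z-K+3=\sigma-k+2$ and $h-K+3\ge2(\sigma-k+2)$. Hence
$(q^2-q-1)(\sigma-k+2)\ge2k$, contrary to the hypothesis.
\end{proof}

\end{document}
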